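# A Short Convergence Proof for Normalized Cut with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed normalized cut problem with linear constraints can be solved by the projected power method of Xu, Li and Schuurmans, whose main result is that the method converges to the global optimum. We prove this result with one induction and one algebraic identity. In suitable coordinates the limit is the all-ones vector, and each iteration shrinks the relative spread of the coordinates by a fixed factor. The proof uses no ascent inequality, no limit points and no fixed point theorem, and it gives an explicit geometric error bound from the first iteration onward. We also determine exactly when the limit is optimal. This covers every instance allowed by the nondegeneracy assumption in the original proof, and shows that such an assumption is necessary.

## 1. Introduction

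Normalized cut [11] is a standard criterion for clustering and image segmentation, and its usual relaxation is an eigenvalue problem. Side information, such as known labels or segment sizes, adds linear equality constraints. One must then optimize a quadratic form over the intersection of a sphere and an affine subspace.

Xu, Li and Schuurmans [12] proposed a projected power method for this problem. Their main result has two parts: the method converges (their Theorem 1), and its limit is globally optimal (their Theorem 2). Since the problem is nonconvex, their analysis has to exclude the other critical points as possible limits. Later and shorter analyses of first-order methods for the closely related trust region problem [1, 4] follow the same plan. They first show that the objective improves, and then identify the critical point being approached.

In this paper we write down the limit first and bound the distance to it directly. The estimate only requires following the smallest and the largest of a list of positive numbers, a device borrowed from Perron–Frobenius theory [2, 8]. It also gives a bound on the number of iterations, which [12] does not provide.

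One hypothesis needs care. The proof of optimality in [12] assumes that the optimal Lagrange multiplier is not an eigenvalue of the projected matrix. Without some such assumption the optimality statement is false. We prove convergence without it, prove optimality under it, and decide all the remaining cases.

Section 2 fixes the problem and Section 3 contains the proofs. Section 4 compares them with earlier arguments, Section 5 gives a degenerate example, and Section 6 concludes.

## 2. Preliminaries

Let $W$ be the symmetric nonnegative affinity matrix of a graph without isolated nodes, $D$ its diagonal degree matrix, and $L=I-D^{-1/2}WD^{-1/2}$. The relaxed normalized cut minimizes $v^\top Lv$ over unit vectors orthogonal to $D^{1/2}\mathbf 1$. Collect this orthogonality condition and the side information in one system $Bv=c$. The eigenvalues of $L$ lie in $[0,2]$, so taking $A=2I-L$ gives an instance of

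$$\max_v\ v^\top Av\quad\text{subject to}\quad \|v\|=1,\ Bv=c. \tag{1}$$

From now on $A$ is any symmetric positive semidefinite matrix, and $B$ is any matrix of full row rank. Put

$$P=I-B^\top(BB^\top)^{-1}B,\qquad n_0=B^\top(BB^\top)^{-1}c,\qquad \gamma=\sqrt{1-\|n_0\|^2}.$$

Here $P$ is the orthogonal projection onto $\ker B$, and $Pn_0=0$. We assume $\|n_0\|<1$, since otherwise at most one point is feasible. The feasible points are the vectors $v=n_0+u$ with $u\in\ker B$ and $\|u\|=\gamma$.

Write

$$M=PAP,\qquad b=PAn_0,$$

so that $PAv=Mu+b$. A feasible point $n_0+u$ is *critical with multiplier $t$* if $Mu+b=tu$. We denote the largest eigenvalue of $M$ by $\mu$.

## 3. The projected power method

### 3.1. Algorithm

In this notation, the method of [12] is the following.

> **Algorithm 1.** Generate $v_k=n_0+u_k$ for $k=0,1,2,\dots$, where
> $$u_0=\gamma\,\frac{b}{\|b\|},\qquad u_{k+1}=\gamma\,\frac{Mu_k+b}{\|Mu_k+b\|}.$$

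The first step is defined only if $b\ne0$, which we assume throughout.

We now construct the limit. The positive semidefinite matrix $M$ maps $\ker B$ to itself, and $b\in\ker B$. Hence $b=b_1+\dots+b_d$, where the $b_i\in\ker B$ are nonzero, mutually orthogonal eigenvectors of $M$ with eigenvalues $\sigma_1>\dots>\sigma_d\ge0$. For $t>\sigma_1$, the vector

$$u(t)=\sum_i\frac{b_i}{t-\sigma_i}\qquad\text{satisfies}\qquad Mu(t)+b=t\,u(t).$$

Its norm decreases continuously and strictly from $\infty$ to $0$. So there is a unique $\lambda>\sigma_1$ with $\|u(\lambda)\|=\gamma$, and

$$v^*=n_0+u(\lambda)$$

is critical with multiplier $\lambda$. Set $\rho=\sigma_1/\lambda\in[0,1)$.

### 3.2. Convergence analysis

**Theorem 1.** *Every step of Algorithm 1 is defined, and $v_k\to v^*$. More precisely, for all $k\ge0$,*

$$\|v_k-v^*\|\le\gamma\,\frac{\rho^{k+1}}{1-\rho}.$$

**Proof.** Let $z_i=b_i/(\lambda-\sigma_i)$ and $\rho_i=\sigma_i/\lambda\in[0,\rho]$. Then $u(\lambda)=\sum_i z_i$, and

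$$u=\sum_i r_iz_i\quad\Longrightarrow\quad \frac{Mu+b}{\lambda}=\sum_i\bigl(1+\rho_i(r_i-1)\bigr)z_i. \tag{2}$$

When all $r_i$ are positive, define the *spread* of $u$ to be $(h-\ell)/\ell$, where $\ell=\min_i r_i$ and $h=\max_i r_i$. Normalizing $u$ does not change its spread. We show by induction that $u_k$ has positive coefficients and spread at most $\rho^{k+1}/(1-\rho)$.

For $k=0$ this holds because the coefficients $1-\rho_i$ of $b/\lambda$ lie in $[1-\rho,1]$.

Suppose it holds for $u_k=\sum_i r_iz_i$. The $z_i$ are orthogonal and $\|u_k\|=\gamma=\|\sum_i z_i\|$, so $\ell\le1\le h$. The coefficients on the right of (2) therefore lie in

$$[\,1-\rho(1-\ell),\ 1+\rho(h-1)\,].$$

This interval has length $\rho(h-\ell)$, and its left endpoint is at least $\ell>0$. Thus $u_{k+1}$ is defined, has positive coefficients, and has spread at most $\rho(h-\ell)/\ell$. This completes the induction.

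Finally, $\ell\le1\le h$ gives $|r_i-1|\le h-\ell\le(h-\ell)/\ell$ for every $i$. By orthogonality, $\|u_k-u(\lambda)\|$ is at most $\gamma$ times the spread of $u_k$. ∎

Optimality comes from a classical identity (see [10]), which we prove for completeness.

**Lemma 1.** *If $w$ is critical with multiplier $t$ and $v$ is feasible, then*

$$w^\top Aw-v^\top Av=(v-w)^\top(tI-M)(v-w).$$

**Proof.** Let $e=v-w$, so that $Pe=e$, and let $N=tI-A$. Since $\|v\|=\|w\|$, the left side equals $v^\top Nv-w^\top Nw=e^\top Ne+2e^\top PNw$. Criticality says that $PNw=0$, and $e^\top Ne=e^\top(tI-M)e$. ∎

If $b$ has a nonzero component in the top eigenspace of $M$, then $\lambda>\sigma_1=\mu$, and Lemma 1 already shows that $v^*$ is the unique maximizer. This finishes the proof in the generic case. The next theorem treats all cases.

**Theorem 2.** *The limit $v^*$ is a global maximizer of (1) if and only if $\lambda\ge\mu$. If, as assumed in [12], the largest multiplier of a critical point is not an eigenvalue of $M$, then $\lambda>\mu$ and $v^*$ is the unique global maximizer.*

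**Proof.** If $\lambda\ge\mu$, then $\lambda I-M$ is positive semidefinite, and $v^*$ is optimal by Lemma 1. If $\lambda>\mu$, this matrix is positive definite and the maximizer is unique.

Now suppose $\lambda\le\mu$, and let $q$ be an eigenvector of $M$ for $\mu$. Since $\mu>\sigma_1\ge0$, we have $q=Mq/\mu\in\ker B$. Since $\|u(\mu)\|\le\gamma$, there is a real $s$ for which $w=n_0+u(\mu)+sq$ is feasible. This point is critical with multiplier $\mu$. No $t>\mu$ is a multiplier, because the only solution of $Mu+b=tu$ is then $u(t)$, whose norm is less than $\gamma$. So the largest multiplier is the eigenvalue $\mu$, and the assumption of [12] fails.

If moreover $\lambda<\mu$, then $(\mu I-M)(v^*-w)=(\mu-\lambda)u(\lambda)\ne0$. As $\mu I-M$ is positive semidefinite, Lemma 1 gives $w^\top Aw>v^{*\top}Av^*$. ∎

### 3.3. Discussion

Theorem 1 bounds the number of iterations. Let $\kappa=1/(1-\rho)$. From $\|z_1\|\le\gamma$ we get $\lambda-\sigma_1\ge\|b_1\|/\gamma$, and hence

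$$\kappa=1+\frac{\sigma_1}{\lambda-\sigma_1}\le1+\frac{\gamma\sigma_1}{\|b_1\|}.$$

Since $\rho\le e^{-1/\kappa}$ and $\gamma\le1$, we have $\|v_k-v^*\|\le\varepsilon$ as soon as $k+1\ge\kappa\ln(\kappa/\varepsilon)$. No gap between the eigenvalues of $M$ is required.

It is suggested in [12] that degenerate instances be perturbed. This can be justified by randomizing the linear term, as in [4]. Draw $g$ uniformly from the unit ball of $\ker B$, and replace $A$ by $A+\varepsilon E$, where $\varepsilon>0$ and $E=I+gn_0^\top+n_0g^\top$. Because $g\perp n_0$, we have $0\preceq E\preceq2I$.

The matrix $M$ becomes $M+\varepsilon P$, whose top eigenspace lies in $\ker B$ and does not depend on $g$. The vector $b$ becomes $b+\varepsilon\|n_0\|^2g$, which almost surely has a nonzero component in that eigenspace. The algorithm then converges to the perturbed optimum, whose value in the original problem is within $2\varepsilon$ of the maximum.

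## 4. Related work

The proof in [12] begins by showing that the objective values increase and are bounded. It then invokes Brouwer's theorem and identifies fixed points with critical points. Gander's theorem [5] singles out the largest multiplier, and a series expansion and a sign argument are used to exclude the other fixed points. None of these steps is used here.

In the variable $u$, problem (1) is a trust region problem, and Algorithm 1 is the conditional gradient method with unit steps started at zero. Beck and Vaisbourd [1] proved that a family of first-order methods, including projected and conditional gradient, reaches the global optimum from zero in the generic ("easy") case. Carmon and Duchi [4, Propositions 2.1, 2.2, 3.1 and Lemma 3.2] give the shortest argument of this kind that we know. It is written for projected gradient descent, and its outline applies to Algorithm 1 as well. Mor, Shustin and Avron [9] take a similar approach on the sphere. The observation that the iterates keep their signs in an eigenbasis appears in this line of work, and our induction is a quantitative form of it.

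For rates, Jiang and Li [7] prove local convergence bounds for projected gradient through a Kurdyka–Łojasiewicz inequality. The explicit rates in [4] concern cubic regularization and Krylov methods. Zhou, Bai and Li [13] analyze a Lanczos method for (1). We do not claim that Algorithm 1 competes with these Krylov methods in speed.

Our remaining ingredients are classical. The equation $\|u(\lambda)\|=\gamma$ is the secular equation [5, 6, 10], and the point $w$ in Theorem 2 is the standard solution in the "hard case" [10]. The quantity $\log(h/\ell)$ is Hilbert's projective distance from $u$ to $u(\lambda)$. Contraction in this distance goes back to Birkhoff [2]. Krause [8] applied it to normalized iterations of positive concave maps, and after passing to the coordinates $z_i$, the qualitative part of Theorem 1 could also be deduced from his theorem. Blondel, Ninove and Van Dooren [3] study the fixed point of a normalized affine map with nonnegative data. Our contribution is to apply this viewpoint to Algorithm 1, with coordinates scaled so that the contraction and its rate can be read directly from (2).

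**Comparison of the proofs**

| Task | Route of [1, 4] | This paper |
|---|---|---|
| Obtain a critical point | Sufficient-improvement inequality, telescoping sum, compactness, continuity of the update | Intermediate value theorem |
| Control the iterates | Induction on signs | Induction on the spread |
| Identify the limit | Pass the signs to a limit point, bound its multiplier, use uniqueness | Given by the same induction |
| Certify optimality | Classical optimality condition | The same condition (Lemma 1) |

Both routes contain an induction and an optimality certificate. Here the induction proves convergence by itself, so the analysis of objective values and limit points disappears, and the rate needs no separate argument.

## 5. A degenerate example

A footnote in [12] asks that $n_0$ not be an eigenvector of $A$ and not be orthogonal to the leading eigenvector of $A$. These conditions cannot replace the assumption on the multiplier. Take

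$$A=\begin{pmatrix}2&0&0\\0&1&1\\0&1&2\end{pmatrix},\qquad B=\begin{pmatrix}0&0&1\end{pmatrix},\qquad c=\frac35.$$

The matrix $A$ is positive definite, with leading eigenvector $\bigl(0,1,\tfrac{1+\sqrt5}{2}\bigr)^\top$. The vector $n_0=(0,0,\tfrac35)^\top$ satisfies both conditions of the footnote.

Here $M=\operatorname{diag}(2,1,0)$, $b=(0,\tfrac35,0)^\top$ and $\gamma=\tfrac45$. Every iterate equals $\tfrac15(0,4,3)^\top$, with objective value $58/25$. The feasible point $\tfrac15(\sqrt7,3,3)^\top$ has the larger value $59/25$. This agrees with Theorem 2, since $\lambda=7/4<2=\mu$.

## 6. Conclusion

Each step of the projected power method moves the coefficients of the iterate toward a common value, and normalization leaves their relative spread unchanged. This proves geometric convergence whenever the method can be started. One quadratic identity then gives the optimality theorem of [12], together with the exact condition $\lambda\ge\mu$ under which the limit is a global optimum.
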